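# Optimal Parameter-Free Gradient Minimization for $(L_0,L_1)$-smooth Problems: Adapting to the Degree of Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okazaki, Yagishita and Hino (2026) gave a parameter-free method that finds an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function with initial gap $\Delta$ in $\tilde O((L_0+L_1\epsilon)\Delta/\epsilon^2)$ iterations. We give a parameter-free first-order method that needs
$$
O\!\left(\frac{\Delta}{\epsilon^2}\Big[L_0^{1/2}\mu^{1/2}+(L_1\epsilon)^{2/3}\mu^{1/3}\Big]\right),\qquad \mu=\min\{\rho,\,L_0+L_1\epsilon\}+\frac{\epsilon^2}{\Delta},
$$
oracle calls, plus a doubly logarithmic start-up cost. Here $\rho\in[0,\infty]$ is an unknown number with $\nabla^2f\succeq-\rho I$. The bound is never worse in order than the earlier one, and it is polynomially smaller when $\mu\ll L_0+L_1\epsilon$. We prove a matching lower bound, with no logarithmic gap, for deterministic methods that know all the parameters. On convex problems the same method also reduces the objective at an accelerated rate.

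## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d}f(x)
$$
when $f$ is accessed through an oracle returning $(f(x),\nabla f(x))$ and belongs to the following class.

**Definition 1.1** (Zhang et al., 2020). A $C^2$ function $f$ is *$(L_0,L_1)$-smooth* if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$.

Let $\Delta=f(x^0)-\inf f$. With known parameters, normalized gradient descent reaches $\|\nabla f\|\le\epsilon$ in
$$
O\big((L_0+L_1\epsilon)\Delta/\epsilon^2\big)\tag{1}
$$
steps. If $f$ is convex and $x^0$ is at distance $R$ from a minimizer, it reaches $f-\inf f\le\epsilon$ in
$$
O\big(L_0R^2/\epsilon+L_1R\log(\Delta/\epsilon)\big)\tag{2}
$$
steps (Vankov et al., 2025). The method NGM-RA of Okazaki et al. (2026) attains both bounds without knowing $(L_0,L_1)$. Their theorem applies to pairs with $\xi\le L_0/L_1\le1/\xi$ and $L_0+L_1\ge\sqrt2\varsigma$, where $\xi$ and $\varsigma$ are inputs. It carries an overhead $O\big(\xi^{-1}\log\frac{L_0+L_1}{\xi\varsigma}\big)$.

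The rate (1) is optimal over the whole class, but it charges for positive and negative curvature alike. We measure negative curvature separately.

**Definition 1.2.** For $\rho\in[0,\infty]$, a $C^2$ function $f$ is *$\rho$-weakly convex* if $\nabla^2f(x)\succeq-\rho I$ for all $x$.

The value $\rho=\infty$ imposes no restriction, and $\rho=0$ means convexity. A convex loss with a small smooth nonconvex penalty has small $\rho$. This leads to the following question.

*What is the optimal complexity in terms of $(L_0,L_1,\rho,\Delta,\epsilon)$, and can one method attain it without knowing any of these quantities?*

We show that the answer is
$$
\mathcal C(\epsilon):=\frac{\Delta}{\epsilon^2}\Big[L_0^{1/2}\mu(\epsilon)^{1/2}+(L_1\epsilon)^{2/3}\mu(\epsilon)^{1/3}\Big],\qquad
\mu(\epsilon):=\min\{\rho,L_0+L_1\epsilon\}+\frac{\epsilon^2}{\Delta},\tag{3}
$$
and that it is attained by a normalized gradient method with ball certificates (NGM-BC).

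Section 2 describes the method and Section 3 analyzes it. Section 4 gives the lower bounds. Proofs omitted from the main text are in Appendix A.

### 1.1 Our Contributions

- **A sharper upper bound.** NGM-BC needs $O(\mathcal C(\epsilon))$ calls plus a doubly logarithmic term (Theorem 3.7). This implies (1) with no restriction on $(L_0,L_1)$. At $\rho=0$ it gives $\sqrt{L_0\Delta}/\epsilon+(L_1\Delta/\epsilon)^{2/3}$.
- **Optimality for every $\rho$.** The rate (3) is optimal up to an absolute constant among deterministic methods (Theorem 4.1). The start-up term is also necessary (Proposition 4.2). In particular, substituting $L=L_0+L_1\epsilon$ into the $L$-smooth rate $\sqrt{L\mu}\,\Delta/\epsilon^2$ gives a false bound, although the same substitution correctly yields (1).
- **A sharper convex guarantee.** The same method improves (2) to $O\big(\sqrt{L_0R^2/\epsilon}+(L_1R)^{2/3}\log(2\Delta/\epsilon)\big)$ (Theorem 3.6).

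### 1.2 Related Work

**Stationary points of $L$-smooth functions.** Lan, Ouyang and Zhang (2023) obtained the rate $\sqrt{L\rho}\,\Delta/\epsilon^2$, including a parameter-free version. Lower bounds of this form appear in Zhou and Gu (2019), and the convex lower bound $\sqrt{L\Delta}/\epsilon$ is due to Carmon et al. (2021). Thus the rate (3) is known when $L_1=0$.

**Methods for $(L_0,L_1)$-smooth functions.** Diouane et al. (2026) showed that trust-region methods also attain (1) without the parameters. Liang and Luo (2026) give a lower bound for the unrestricted nonconvex class.

For convex objective values, Vankov et al. (2025) obtained the iteration count of Theorem 3.6 using known parameters and exact line searches. Parameter-free accelerated methods are given by Borodich and Kovalev (2026) and Tyurin et al. (2026). Rudomanov et al. (2026) showed that, up to logarithms, the complexity is $\sqrt{L_0R^2/\epsilon}+L_1R$ in general and $\sqrt{L_0R^2/\epsilon}+(L_1R)^{2/3}$ when $\Delta\le4\epsilon$. The exponent $2/3$ is therefore known for convex objective values. To our knowledge, neither side of (3) was known for stationarity when $L_1>0$ and $\rho$ is small.

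| Reference | Parameter-free | $\epsilon$-stationary | $\epsilon$-optimal (convex) |
|---|---|---|---|
| Okazaki et al. (2026) | yes | (1), restricted $(L_0,L_1)$ | (2), restricted $(L_0,L_1)$ |
| Diouane et al. (2026) | yes | (1) | (2), with $R$ the level-set radius |
| Lan et al. (2023), $L_1=0$ | yes | $\sqrt{L_0\rho}\,\Delta/\epsilon^2$ | – |
| Borodich and Kovalev (2026) | yes | – | $\sqrt{L_0R^2/\epsilon}+(L_1R)^3$ |
| Rudomanov et al. (2026) | no | – | $\sqrt{L_0R^2/\epsilon}+L_1R\log(2+L_1R)$ |
| **NGM-BC** | yes | **(3), optimal for all $\rho$** | $\sqrt{L_0R^2/\epsilon}+(L_1R)^{2/3}\log\frac{2\Delta}{\epsilon}$ |

*Table 1: Oracle complexities, omitting constants and start-up terms.*

**Ideas we borrow.** Our inner routine combines Nesterov's extrapolation with the serious and null steps of bundle methods; see Lan (2015) and Kuruzov et al. (2026) for related combinations. Its certificate resembles the W-certificate of Zhang and Sra (2025). Our sequence of shrinking balls is inspired by the accumulative regularization of Lan et al. (2023).

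The lower bound uses the rotation argument and the monotone chain structure of Carmon et al. (2020). Chains of blocks also appear in Zhou (2026). Conjugating a multiscale regularizer to avoid logarithmic losses was used by Rudomanov et al. (2026) for their $L_1R$ lower bound.

### 1.3 Assumptions and Notation

**Assumption 1.** The function $f$ is $C^2$ and $f^*:=\inf f>-\infty$. It is $(L_0,L_1)$-smooth and $\rho$-weakly convex for some $L_0,L_1\ge0$ and $\rho\in[0,\infty]$.

**Assumption 2.** The function $f$ is convex and has a minimizer $x^*$. We put $R=\|x^0-x^*\|$.

Assumption 1 holds throughout, and the upper bounds are valid for every admissible triple $(L_0,L_1,\rho)$. All constants in $O(\cdot)$ are absolute, and $B(c,r)$ is a closed Euclidean ball.

Write $g(x)=\|\nabla f(x)\|$, $\nu(x)=\nabla f(x)/g(x)$ and $g_0=g(x^0)$. The method stops if it meets a zero gradient, so we assume that it does not. Define
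$$
\lambda(\tau)=\frac{\tau}{2(L_0+L_1\tau)},\qquad W(r,\tau)=\sqrt{\frac{L_0r}{\tau}}+(L_1r)^{2/3}.
$$
The function $\lambda$ is nondecreasing, and
$$
\mathcal C(\tau)=\frac{\Delta\mu(\tau)}{\tau^2}\,W\Big(\frac{\tau}{\mu(\tau)},\tau\Big).\tag{4}
$$

## 2 Normalized Gradient Method with Ball Certificates

We use the Armijo test
$$
\mathsf A(x,t):\qquad f(x-t\nu(x))\le f(x)-t\,g(x)/2 .
$$

The first routine searches near $c$ for a decrease of $\delta$. When negative curvature is small, an unsuccessful search certifies that $B(c,r)$ contains no decrease of $(1+\kappa)\delta$.

**Algorithm 1: Descend$(c,r,\delta,\kappa)$**, where $1/\kappa$ is a positive integer.

For $n=4\kappa^{-2},\,8\kappa^{-2},\,16\kappa^{-2},\dots$, run the following *pass*. Set
$$
\sigma=r/\sqrt n,\qquad h=2\sigma/n,\qquad p=\kappa\delta/(4n),\qquad x=v=c,
$$
and repeat:

1. Put $y=x+(v-x)/n$, $\;t=\min\{h,\,h^2g(y)/(8p)\}$ and $z=y-t\nu(y)$.
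2. If $\mathsf A(y,t)$ fails, abandon the pass and go to the next $n$.
3. *Serious step.* If $f(z)\le f(x)-p$, set $x\leftarrow z$. If now $f(x)\le f(c)-\delta$, return $x$.
4. *Null step.* If no serious step was taken, replace $v$ by the projection of $v-\sigma\nu(y)$ onto $B(c,r)$. After the $n$-th null step of the pass, return NONE.

A certificate bounds the average slope of $f$ over a ball. The second routine transfers this bound to smaller and smaller balls until it controls a gradient.

**Algorithm 2: Refine$(x,r,\tau)$.**

Set $c_0=x$, $w_0=r$ and $\delta_0=\tau r/6$. For $s=0,1,\dots$:

1. Put $\kappa_s=(s+2)^{-2}$, $\;w_{s+1}=w_s/(2+\kappa_s)$ and $\delta_{s+1}=(1+\kappa_s)\delta_s/2$.
2. Let $c_{s+1}$ be the output of Descend$(c_s,w_{s+1},\delta_s/2,\kappa_s)$, or $c_s$ if that output is NONE.
3. If $g(c_{s+1})\le\tau$, return $c_{s+1}$. Otherwise, if $\mathsf A(c_{s+1},w_{s+1})$ holds, return NONE.

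The outer loop maintains an iterate $x^k$, a radius $r_k$ and a gradient target $\tau_k$.

**Algorithm 3: NGM-BC.** The inputs are $x^0$ and an arbitrary $\bar r>0$.

Set $\tau_0=g_0$. Find $r_0\in\{2^i\bar r:i\in\mathbb Z\}$ such that $\mathsf A(x^0,r_0)$ holds and $\mathsf A(x^0,2r_0)$ fails. For $k=0,1,\dots$, execute the first case that applies. Quantities that are not mentioned keep their values.

- **(a)** If $g(x^k)\le\tau_k$, report $x^k$ and set $\tau_{k+1}=\frac89\tau_k$.
- **(b)** If $\mathsf A(x^k,r_k)$ holds, set $x^{k+1}=x^k-r_k\nu(x^k)$ and $r_{k+1}=2r_k$.
- **(c)** If Descend$(x^k,r_k,\tau_kr_k/12,1)$ and Descend$(x^k,r_k,\tau_kr_k/24,1)$ both return points, let $x^{k+1}$ be the second point and set $r_{k+1}=2r_k$.
- **(d)** Otherwise, run Refine$(x^k,r_k,\tau_k)$ and set $r_{k+1}=r_k/2$. If Refine returns a point, report it and set $\tau_{k+1}=\frac89\tau_k$.

To find $r_0$, test the exponent $i=0$. If the test holds, try $i=1,2,4,\dots$ until it fails. If it fails, try $i=-1,-2,-4,\dots$ until it holds. Then bisect on $i$, keeping a passing lower endpoint and a failing upper endpoint. The cost of a poor choice of $\bar r$ will be
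$$
\Gamma:=\log\Big(2+\Big|\log\frac{\bar r}{\lambda(g_0)}\Big|\Big).
$$

The first call in case (c) verifies that a larger decrease is available. On convex problems, this ensures that the second call does not move away from $x^*$.

## 3 Theoretical Analysis

An iteration costs about $W(r_k,\tau_k)$ calls. If $r_k$ is at most a small multiple of $\tau_k/\mu(\tau_k)$, the iteration either lowers $f$ by a constant times $\tau_kr_k$ or meets the gradient target. By (4), this suggests the rate $\mathcal C$. We show that searching for the radius changes it by only a constant factor.

### 3.1 Preliminaries

Lemma 2.5 of Vankov et al. (2025) states that
$$
f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+(L_0+L_1g(x))\frac{e^{L_1\|u\|}-1-L_1\|u\|}{L_1^2},\tag{5}
$$
where the fraction means $\|u\|^2/2$ if $L_1=0$. The fraction is at most $\|u\|^2$ when $L_1\|u\|\le1$.

**Lemma 3.1.** The test $\mathsf A(x,t)$ holds for $t\le\lambda(g(x))$. If $g(x)\ge\tau$ and $\mathsf A(x,r)$ fails, then $r>\lambda(\tau)$ and $W(r,\tau)\ge1/3$.

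*Proof.* The first claim follows from (5). It gives $r>\lambda(\tau)$, that is, $L_0r/\tau+L_1r>1/2$. One summand exceeds $1/4$, so $W(r,\tau)\ge4^{-2/3}>1/3$. ∎

**Lemma 3.2 (Descent or certificate).** Descend$(c,r,\delta,\kappa)$ has the following properties.

1. It stops after $O\big(\kappa^{-3}(1+W(r,\delta/r))\big)$ calls.
2. A returned point $x$ lies in $B(c,(1+\kappa)r)$ and satisfies $f(x)\le f(c)-\delta$.
3. If it returns NONE and $12\rho r^2\le\kappa\delta$, then $f>f(c)-(1+\kappa)\delta$ on $B(c,r)$.
4. Under Assumption 2, if $f(c)-f^*\ge(1+\kappa)\delta$, a returned point satisfies $\|x-x^*\|\le\|c-x^*\|$.

**Lemma 3.3 (From a certificate to a small gradient).** Suppose that $g(x)>\tau$ and $\mathsf A(x,r)$ fails. Then Refine$(x,r,\tau)$ stops after $O(W(r,\tau))$ calls. If also $288\rho r\le\tau$ and $f>f(x)-\tau r/6$ on $B(x,r)$, it returns a point.

The cost bounds in these two lemmas hold for every $\rho$. This is what lets the method try radii that turn out to be too large.

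### 3.2 Upper Bound on the Cost of Adaptation

Call an iteration *successful* in cases (b) and (c), *reporting* if it reports a point, and *unsuccessful* otherwise. A *phase* is a maximal run of iterations with the same $\tau_k$.

**Lemma 3.4 (One iteration).** Iteration $k$ uses $O(1+W(r_k,\tau_k))$ calls. Moreover:

1. A successful iteration lowers $f$ by at least $\tau_kr_k/24$, and $\tau_kr_k\le48\Delta$ for all $k$.
2. In case (d), if $288\rho r_k\le\tau_k$, then $f>f(x^k)-\tau_kr_k/6$ on $B(x^k,r_k)$ and the iteration is reporting.
3. An unsuccessful iteration has $r_k>\tau_k/(288\mu(\tau_k))$.

*Proof.* The cost follows from Lemmas 3.2 and 3.3, and the decrease follows from the acceptance rules. We have $\tau_0r_0\le2\Delta$. The product $\tau_kr_k$ grows only when a successful iteration doubles it, and then $\tau_kr_k\le24\Delta$. This proves part 1.

In case (d), one of the two calls in (c) returned NONE. Lemma 3.2(3) gives the certificate, and Lemma 3.3 gives the report. This proves part 2.

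An unsuccessful iteration therefore has $288\rho r_k>\tau_k$. It also has $r_k>\lambda(\tau_k)$ by Lemma 3.1. Together these give part 3. ∎

**Lemma 3.5 (Total cost).** Let $0<\eta\le g_0$ and $Q(\eta):=\Delta/(\eta\lambda(\eta))$. Then $Q(\eta)\ge1/2$. If $\tau_k>\eta$ for all $k<K$, then both $K$ and the number of calls made before iteration $K$ are
$$
O\Big(\Gamma+\log(2+Q(\eta))+\sum_{k<K}W(r_k,\tau_k)\Big).
$$

### 3.3 Oracle Complexity for Convex Problems

**Theorem 3.6.** Under Assumptions 1 and 2, for every $0<\epsilon\le\Delta$, NGM-BC produces $x^k$ with $f(x^k)-f^*\le\epsilon$ within
$$
O\Big(\Gamma+\sqrt{\frac{L_0R^2}{\epsilon}}+(L_1R)^{2/3}\log\frac{2\Delta}{\epsilon}\Big)
$$
oracle calls.

The proof shows that $r_k\le96R$ and $f(x^k)-f^*\le4R\tau_k$ throughout the run.

### 3.4 Oracle Complexity for Nonconvex Problems

**Theorem 3.7 (Main theorem).** Under Assumption 1, for every $0<\epsilon<g_0$, NGM-BC reports a point $x$ with $\|\nabla f(x)\|\le\epsilon$ within $O(\Gamma+\mathcal C(\epsilon))$ oracle calls.

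**Corollary 3.8.** For every $\rho\in[0,\infty]$ and $0<\epsilon<g_0$, we have $\mathcal C(\epsilon)\le4(L_0+L_1\epsilon)\Delta/\epsilon^2$. Hence NGM-BC attains (1), up to the additive term $\Gamma$, for all $L_0,L_1\ge0$.

*Proof.* Lemma 3.1 gives $\Delta\ge\epsilon\lambda(\epsilon)/2$, so $\mu(\epsilon)\le5(L_0+L_1\epsilon)$. Finally, $\sqrt5+5^{1/3}<4$. ∎

To compare start-up costs, take $\bar r=g_0/(\varsigma(1+g_0))$. Then $\bar r/\lambda(g_0)$ lies between $2\min\{L_0,L_1\}/\varsigma$ and $2\max\{L_0,L_1\}/\varsigma$. On the parameter region of Okazaki et al., their term $\xi^{-1}\log\frac{L_0+L_1}{\xi\varsigma}$ is thus replaced by $O\big(\log(2+\log\frac{L_0+L_1}{\xi\varsigma})\big)$.

## 4 Lower Bounds

A deterministic method chooses each query as an arbitrary function of the earlier answers. We count its output as a query and take $x^0=0$.

**Theorem 4.1.** There is an absolute constant $C_1$ with the following property. Let $L_0,L_1\ge0$, $\rho\in[0,\infty]$ and $\Delta,\epsilon>0$ satisfy $(L_0+L_1\epsilon)\Delta\ge C_1\epsilon^2$. For every deterministic method, even one given these parameters, there are a dimension $d$ and a function $f$ on $\mathbb R^d$ such that:

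- $f$ satisfies Assumption 1 and $f(0)-f^*\le\Delta$;
- each of the first $\lceil\mathcal C(\epsilon)/(12C_1)\rceil$ queries has gradient norm greater than $\epsilon$.

If the condition on the parameters fails, then $\mathcal C(\epsilon)=O(1)$. Since $\mathcal C$ increases with $\Delta$, Theorems 3.7 and 4.1 determine the dimension-free complexity in every nontrivial regime.

The hard function joins $M$ convex blocks of dimension $n$ through gates of curvature $O(n^{-2})$. Opening each gate takes $n/2$ queries.

**Proposition 4.2 (The start-up term is necessary).** For every $K\ge2$ and $\bar r>0$, there are $K$ univariate instances with $g_0=1$, $\mathcal C(1/2)=O(1)$ and $\Gamma=O(\log K)$ such that any deterministic method needs at least $\log_2K$ calls to find a $\frac12$-stationary point on one of them.

*Proof.* Fix a $C^2$ function $\phi$ with $\phi(t)=-t$ for $t\le1$ and $\phi(t)=t$ for $t\ge2$. Put $a_i=2^i\bar r$ and $f_i(x)=a_i\phi(x/a_i)$ for $1\le i\le K$. We may take $L_0=\Theta(1/a_i)$ and $L_1=0$, and we have $\Delta=\Theta(a_i)$. This gives the stated bounds on $\mathcal C$ and $\Gamma$.

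Outside $(a_i,2a_i)$, the oracle for $f_i$ answers $(-x,-1)$ or $(x,1)$. Until that interval is hit, the first $t$ queries therefore lie in a binary decision tree with $2^t-1$ nodes. The $K$ intervals are disjoint and each must contain a node. Hence $2^t>K$. ∎

## 5 Conclusion and Future Work

One parameter-free method attains the optimal deterministic complexity of finding stationary points of $(L_0,L_1)$-smooth functions at every degree of nonconvexity. It also has an accelerated guarantee for convex objective values.

Several limitations remain. The absolute constants are large, and we report no numerical experiments. The lower bound does not cover randomized methods or fixed dimension. Theorem 3.6 is not optimal when $\Delta/\epsilon$ is exponentially large in $L_1R$, where the known-parameter method of Rudomanov et al. is faster. It would also be interesting to let $\rho$ grow with the gradient norm.

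## Appendix A: Missing Proofs

### A.1 Proofs for Subsection 3.1

**Proof of Lemma 3.2.**

*Part 1.* A pass has at most $n$ null steps and $\delta/p=4n/\kappa$ serious steps, so it uses $O(n/\kappa)$ calls. Suppose that
$$
n\ge\max\Big\{4(L_1r)^{2/3},\ \sqrt{8L_0r^2/(\kappa\delta)}\Big\}.
$$
Since $h=2r/n^{3/2}$, we then have $L_1h\le1/4$ and $L_0h^2/(8p)\le1/4$. Hence $t\,(L_0/g(y)+L_1)\le1/2$, which means $t\le\lambda(g(y))$. By Lemma 3.1 the pass is not abandoned. Summing over the doubling values of $n$ gives the bound.

*Part 2.* We always have $v\in B(c,r)$, and $nt\le2\sigma\le\kappa r$. Since
$$
z=\Big(1-\frac1n\Big)x+\frac1n\big(v-nt\,\nu(y)\big),
$$
induction shows that $x,y,z\in B(c,(1+\kappa)r)$. The decrease is the stopping rule.

*An inequality for null steps.* Let $u$ satisfy $f(u)\le f(c)-(1+\kappa)\delta$. Consider a null step and write $g=g(y)$. The routine has not stopped, so $f(x)-f(u)>\kappa\delta$.

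Because $(hg-4p)^2\ge0$, we have $tg/2\ge hg/2-p$ for either value of $t$. The Armijo test and $f(z)>f(x)-p$ then give $f(y)-f(x)>hg/2-2p$. Equivalently,
$$
n\big(f(y)-f(x)\big)>\sigma g-\kappa\delta/2 .
$$
Put $E=\frac\rho2\big((n-1)\|y-x\|^2+\|y-u\|^2\big)$. Using $v-y=(n-1)(y-x)$ and weak convexity, we obtain
$$
\begin{aligned}
\langle\nabla f(y),v-u\rangle
&=(n-1)\langle\nabla f(y),y-x\rangle+\langle\nabla f(y),y-u\rangle\\
&\ge n\big(f(y)-f(x)\big)+f(x)-f(u)-E\\
&>\sigma g+\kappa\delta/2-E .
\end{aligned}
$$
If $E\le\kappa\delta/2$, then $\langle\nu(y),v-u\rangle>\sigma$, and so
$$
\|v-\sigma\nu(y)-u\|^2<\|v-u\|^2-\sigma^2.\tag{6}
$$

*Part 3.* Suppose that such a point $u$ lies in $B(c,r)$. Then $\|y-x\|\le3r/n$ and $\|y-u\|\le3r$. Since $n\ge4$, we get $E\le6\rho r^2\le\kappa\delta/2$. Projection onto $B(c,r)$ does not increase the distance to $u$. After $n$ null steps, (6) would give $\|v-u\|^2<r^2-n\sigma^2=0$, a contradiction.

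*Part 4.* Take $\rho=0$ and $u=x^*$, so that (6) applies. We show by induction that $x$ and $v$ stay in $B^*=B(x^*,\|c-x^*\|)$. If they lie in $B^*$, so does $y$.

At a null step, $v-\sigma\nu(y)\in B^*$ by (6). Its projection lies on the segment joining it to $c$, and hence in $B^*$.

At a serious step, convexity and the Armijo test give $g\langle\nu(y),y-x^*\rangle\ge f(y)-f^*\ge tg/2$. Expanding the square shows that
$$
\mathsf A(y,t)\ \Longrightarrow\ \|y-t\nu(y)-x^*\|\le\|y-x^*\|.\tag{7}
$$
Thus $z\in B^*$. ∎

**Proof of Lemma 3.3.** We have $w_s\le2^{-s}r$. Round $s$ multiplies $\delta_s/w_s$ by $(1+\kappa_s)(1+\kappa_s/2)\le e^{3\kappa_s/2}$, and $\sum_s\kappa_s<2/3$. Hence
$$
\tau/6\le\delta_s/w_s\le e\tau/6<\tau/2.\tag{8}
$$

At the start of round $s$, we have $g(c_s)>\tau$ and $\mathsf A(c_s,w_s)$ fails. Lemma 3.1 gives $w_s>\lambda(\tau)$, so there are finitely many rounds. It also gives $W(w_s,\tau)\ge1/3$. By Lemma 3.2(1) and (8), round $s$ therefore costs
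$$
O\big((s+2)^6W(w_s,\tau)\big)=O\big((s+2)^62^{-s/2}\,W(r,\tau)\big).
$$
These costs sum to $O(W(r,\tau))$.

Under the additional hypotheses, we prove by induction that
$$
f>f(c_s)-\delta_s\quad\text{on }B(c_s,w_s).\tag{9}
$$
The case $s=0$ is assumed. If Descend returns a point in round $s$, then
$$
B(c_{s+1},w_{s+1})\subset B\big(c_s,(2+\kappa_s)w_{s+1}\big)=B(c_s,w_s).
$$
On this ball, $f>f(c_s)-\delta_s\ge f(c_{s+1})-\delta_s/2$, which gives (9) for $s+1$.

If Descend returns NONE, then $(s+2)^2\le8\cdot2^s$ and (8) give
$$
12\rho w_{s+1}^2\le3\cdot2^{-s}\rho r\,w_s\le\frac{2^{-s}\tau w_s}{96}\le\frac{2^{-s}\delta_s}{16}\le\kappa_s\frac{\delta_s}{2}.
$$
Lemma 3.2(3) then gives (9) for $s+1$.

Finally, if $g(c_s)>\tau$ and $\mathsf A(c_s,w_s)$ held, some point of $B(c_s,w_s)$ would have value below $f(c_s)-\tau w_s/2$. This contradicts (8) and (9). So Refine cannot return NONE. ∎

### A.2 Proofs for Subsection 3.2

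**Proof of Lemma 3.5.** Write $Q=Q(\eta)$. Lemma 3.1 gives $\Delta\ge g_0\lambda(g_0)/2$, so $1\le g_0/\eta\le2Q$.

The test $\mathsf A(x^0,t)$ holds for $t\le\lambda(g_0)$ and fails for $t>2\Delta/g_0$. The ratio of these thresholds is at most $2Q$. The search for $r_0$ therefore uses $O(\Gamma+\log(2+Q))$ calls. It returns $r_0>\lambda(g_0)/2\ge\lambda(\eta)/2$.

We now count the first $K$ iterations by type.

- At most $1+\log_{9/8}(2Q)$ are reporting. These include all iterations of type (a).
- The number $N_d$ of type (d) is at most $3\sum_{k<K}W(r_k,\tau_k)$, by Lemma 3.1.
- The number of successful iterations equals $N_d+\log_2(r_K/r_0)$. Since $r_K\le48\Delta/\tau_K\le54\Delta/\eta$, we have $r_K/r_0\le108Q$.

This bounds $K$. Summing the costs in Lemma 3.4 bounds the number of calls. ∎

### A.3 Proofs for Subsection 3.3

**Proof of Theorem 3.6.** Take $\rho=0$. By Lemma 3.4(2), no iteration is unsuccessful.

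The distance $\|x^k-x^*\|$ is nonincreasing. In case (b) this is (7). In case (c), the first call shows that $f(x^k)-f^*\ge\tau_kr_k/12$, so Lemma 3.2(4) applies to the second call.

Put $G_k=(f(x^k)-f^*)/\tau_k$ and $V_k=G_k+r_k/24$. We claim that for all $k$,
$$
r_k\le96R,\qquad\text{and either }G_k\le\tfrac32R\text{ or }V_k\le4R.\tag{10}
$$
Initially, convexity gives $G_0\le R$, and $r_0\le2\Delta/g_0\le2R$. Assume (10) at step $k$.

- In case (a), convexity gives $G_k\le R$. Hence $G_{k+1}\le\frac98R$, and the radius is unchanged.
- At a successful iteration, $0\le G_{k+1}\le G_k-r_k/24$. Thus $V_k\le2G_k$, so $V_k\le4R$ under either alternative. Also $V_{k+1}\le V_k$, which gives both parts of (10).
- In case (d), $V_{k+1}=\frac98G_k+r_k/48$. If $G_k\le\frac32R$, this is at most $4R$. Otherwise, the certificate in Lemma 3.4(2) and convexity along $[x^k,x^*]$ give $G_k\le\max\{r_k,R\}/6$. Hence $G_k\le r_k/6$ and $V_{k+1}\le V_k\le4R$.

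This proves (10), and so $f(x^k)-f^*\le4R\tau_k$. It remains to bound the cost of the iterations with $\tau_k>\eta:=\epsilon/(4R)$. Note that $\eta\le\Delta/R\le g_0$.

Within a phase with target $\tau$, consecutive radii double and never exceed $\min\{96R,48\Delta/\tau\}$. The phase therefore contributes
$$
O\Big(\sqrt{L_0R/\tau}+\big(L_1\min\{R,\Delta/\tau\}\big)^{2/3}\Big)
$$
to $\sum_kW(r_k,\tau_k)$. The first terms sum to $O(\sqrt{L_0R^2/\epsilon})$. The second terms form a geometric series over the phases with $\tau>\Delta/R$, and there are $O(\log(2\Delta/\epsilon))$ other phases. They therefore sum to $O((L_1R)^{2/3}\log(2\Delta/\epsilon))$.

Finally, $Q(\eta)=\frac\Delta\epsilon\big(32L_0R^2/\epsilon+8L_1R\big)$, so
$$
\log(2+Q(\eta))=O\Big(\log\frac{2\Delta}\epsilon+\sqrt{L_0R^2/\epsilon}+(L_1R)^{2/3}\Big).
$$
If $L_1R\ge1$, this is within the claimed bound. If $L_1R<1$, then (5) at $x^*$ gives $\Delta\le L_0R^2$, so $\log(2\Delta/\epsilon)=O(\sqrt{L_0R^2/\epsilon})$. Lemma 3.5 completes the proof. ∎

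### A.4 Proofs for Subsection 3.4

**Proof of Theorem 3.7.** Let $\eta=8\epsilon/9$, and take any $K$ such that $\tau_k>\eta$ for all $k<K$. Consider the iterations $k<K$ in one phase with target $\tau$, and put $\underline r=\tau/(576\mu(\tau))$.

*Small radii.* By Lemma 3.4(3), the radius after an unsuccessful iteration exceeds $\underline r$. The iterations with $r_k\le\underline r$ therefore form an initial segment of the phase, along which the radius doubles. For $r\le\underline r$ we have $W(r,\tau)\le\sqrt{r/\underline r}\,W(\underline r,\tau)$. These iterations contribute at most $4W(\underline r,\tau)$ to $\sum_kW(r_k,\tau)$.

*Large radii.* For $r>\underline r$ we have $W(r,\tau)\le(r/\underline r)W(\underline r,\tau)$, so it suffices to bound the sum of the radii.

By Lemma 3.4(1), the successful radii sum to at most $24\Delta/\tau$, and every radius is at most $48\Delta/\tau$. A successful iteration adds $r_k$ to the radius, and an unsuccessful one subtracts $r_k/2$. The radius stays positive, so the unsuccessful radii sum to at most $2(48+24)\Delta/\tau$. There is at most one reporting iteration. All radii therefore sum to at most $216\Delta/\tau$.

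Using $\underline r\le\Delta/\tau$ and (4), the phase contributes at most
$$
\Big(4+\frac{216\Delta}{\tau\underline r}\Big)W(\underline r,\tau)=O(\mathcal C(\tau)).
$$

*Summing over phases.* For $\alpha\ge1$ we have $\mu(\tau)\le\mu(\alpha\tau)\le\alpha^2\mu(\tau)$. Hence
$$
\alpha^{-2}\mathcal C(\tau)\le\mathcal C(\alpha\tau)\le\alpha^{-2/3}\mathcal C(\tau).
$$
The targets decrease geometrically, so $\sum_{k<K}W(r_k,\tau_k)=O(\mathcal C(\eta))=O(\mathcal C(\epsilon))$.

We also have $Q(\eta)=2(L_0\Delta/\eta^2+L_1\Delta/\eta)\ge1/2$. Since $\mu(\eta)\ge\eta^2/\Delta$,
$$
\mathcal C(\eta)\ge(L_0\Delta/\eta^2)^{1/2}+(L_1\Delta/\eta)^{2/3}\ge\sqrt{Q(\eta)/8}.
$$
Thus $\log(2+Q(\eta))=O(\mathcal C(\epsilon))$.

By Lemma 3.5, only finitely many iterations have $\tau_k>\eta$, and together they cost $O(\Gamma+\mathcal C(\epsilon))$ calls. The last of them is reporting and has $\tau_k\le\frac98\eta=\epsilon$. ∎

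### A.5 Proofs for Section 4

Let $n=2^q$ with $q\ge1$, and let $\Sigma$ be the probability simplex in $\mathbb R^n$. Every $s\in\Sigma$ satisfies $n^{-1/2}\le\|s\|\le1$.

**Lemma A.1 (A convex block).** There is a convex $C^\infty$ function $H:\mathbb R^n\to\mathbb R$ such that, for all $x$:

1. $-\nabla H(x)\in\Sigma$ and $\|\nabla^2H(x)\|\le14\|\nabla H(x)\|$;
2. $H(0)\le1$, and $H(x)\ge-x_i-7n$ for every $i$;
3. $\partial_{i+1}H(x)=0$ whenever $x_i=x_{i+1}=0$.

*Proof.* Let $P_l:\mathbb R^n\to\mathbb R^{n/2^l}$ sum consecutive groups of $2^l$ coordinates. Then $P_{l+1}=S_lP_l$ with $\|S_l\|=\sqrt2$. For $s\in\Sigma$ we have $\|s\|\le\|P_ls\|\le\|P_{l+1}s\|\le1$. Define
$$
\Omega(s)=\sum_{l=0}^{q-1}(3/2)^l\|P_ls\|.
$$
This function is smooth near $\Sigma$, and $0\le\Omega\le n$ on $\Sigma$.

*Curvature of $\Omega$.* Fix $s\in\Sigma$ and $v$ with $\sum_iv_i=0$. Write $P_lv=\alpha_lP_ls+z_l$ with $z_l\perp P_ls$. Then $\alpha_q=0$ and
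$$
D:=v^\top\nabla^2\Omega(s)v=\sum_{l<q}(3/2)^l\frac{\|z_l\|^2}{\|P_ls\|}.
$$
From $P_{l+1}v=\alpha_lP_{l+1}s+S_lz_l$ we get $|\alpha_{l+1}-\alpha_l|\le\sqrt2\|z_l\|/\|P_ls\|$. Summing and applying Cauchy–Schwarz gives
$$
\alpha_0^2\le2D\sum_{l<q}\frac{(2/3)^l}{\|P_ls\|}\le\frac{6D}{\|s\|}.
$$
Therefore
$$
\|v\|^2=\alpha_0^2\|s\|^2+\|z_0\|^2\le7\|s\|D.\tag{11}
$$

*Conjugation.* Put $b_1=0$ and
$$
b_{i+1}=b_i+1+\sum_{l<q,\ 2^l\mid i}(3/2)^l .
$$
Then $0\le b_i\le n+n\sum_l(3/4)^l\le5n$. Define
$$
H_0(x)=\max_{s\in\Sigma}\{-\langle s,x+b\rangle-\Omega(s)\}.
$$
This function is convex and satisfies $-x_i-6n\le H_0(x)\le\|x\|$ for every $i$. By (11), the maximizer $s(x)$ is unique, so $\nabla H_0(x)=-s(x)$.

For $s=s(x)$ and $s'=s(x')$, the optimality conditions and (11) give
$$
\frac{\|s-s'\|^2}{7\max\{\|s\|,\|s'\|\}}\le\langle\nabla\Omega(s)-\nabla\Omega(s'),s-s'\rangle\le\|x-x'\|\,\|s-s'\|.
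$$
Thus $s(\cdot)$ is $7$-Lipschitz. Its Jacobian exists almost everywhere and has norm at most $7\|s(x)\|$.

On $\Sigma$, each partial derivative of $\|P_ls\|$ lies in $[0,1]$. The derivatives in coordinates $i$ and $i+1$ coincide unless $2^l\mid i$. Hence, if $|x_i|,|x_{i+1}|<1/2$,
$$
x_{i+1}+b_{i+1}+\partial_{i+1}\Omega(s)>x_i+b_i+\partial_i\Omega(s)\qquad\text{for all }s\in\Sigma .
$$
Moving mass from coordinate $i+1$ to coordinate $i$ would increase the maximized expression. So $s_{i+1}(x)=0$.

*Smoothing.* Let $H$ be the convolution of $H_0$ with a smooth probability density supported in the ball of radius $1/(14\sqrt n)$. Parts 2 and 3 and the inclusion $-\nabla H\in\Sigma$ follow by averaging.

On the averaging ball about $x$, any two values of $s(\cdot)$ differ by at most $n^{-1/2}$. Each therefore has norm at most $\|\nabla H(x)\|+n^{-1/2}\le2\|\nabla H(x)\|$. Averaging the Jacobian bound proves part 1. ∎

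For $x=(x_1,\dots,x_M)\in(\mathbb R^n)^M$, give the coordinate $x_{j,i}$ the *level* $(j-1)n/2+i$.

**Lemma A.2 (A chain of blocks).** There are absolute constants $C_0\ge1\ge c_0>0$ such that, for every $M\ge1$, some $C^\infty$ function $F$ on $(\mathbb R^n)^M$ has the following properties.

1. $F(0)-\inf F\le2nM$.
2. $\|\nabla F(x)\|\ge c_0/\sqrt n$ if some coordinate of $x$ is less than $n$.
3. $\|\nabla^2F\|\le C_0\min\{1,\|\nabla F\|\}$ and $\nabla^2F\succeq-C_0n^{-2}I$. If $M=1$, then $F$ is convex.
4. If $k\ge0$ and $x$ is supported on levels at most $k$, then $\nabla F(x)$ is supported on levels at most $k+1$.

*Proof.* Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$
\chi(t)=\int_{-\infty}^{t+1}\psi,\qquad \varphi(t)=\log(1+e^t),\qquad \theta(y)=\psi\Big(\frac1n\sum_{i=1}^n\psi(y_i/n)\Big).
$$
The function $\chi$ is convex and nonnegative. It vanishes on $(-\infty,-\frac12]$ and has slope $1$ on $[0,\infty)$. We have $0<\varphi''\le\varphi'\le1$ and $\varphi(1)<3/2$. The gate $\theta$ is nondecreasing in each coordinate, and direct differentiation gives $\|\nabla\theta\|=O(n^{-3/2})$ and $\|\nabla^2\theta\|=O(n^{-3})$.

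Set $\theta_0=1$ and $\theta_j=\theta(x_j)$, and let
$$
u_j=\varphi\big(H(x_j)/n\big)+2\theta_{j-1}-2,\qquad F(x)=n\sum_{j=1}^M\big[\chi(u_j)-2\theta_{j-1}\big].
$$
Two facts will be used repeatedly:
$$
\theta_{j-1}=1\ \Rightarrow\ u_j>0,\qquad\qquad \theta_{j-1}=0\text{ and }x_j=0\ \Rightarrow\ u_j<-\tfrac12.\tag{12}
$$

*Part 1.* We have $F\ge-2nM$. At $x=0$, the terms with $j\ge2$ vanish by (12), and $\chi(u_1)\le u_1+\frac12<2$. Hence $F(0)\le0$.

*Part 2.* Write $\varphi_j'$ and $\varphi_j''$ for the derivatives of $\varphi$ at $H(x_j)/n$. Then
$$
\nabla_{x_j}F=\chi'(u_j)\varphi_j'\nabla H(x_j)+2n\big(\chi'(u_{j+1})-1\big)\nabla\theta(x_j),\tag{13}
$$
where the last term is absent for $j=M$. Both terms are coordinatewise nonpositive, so
$$
\omega:=\max_j\chi'(u_j)\varphi_j'\|\nabla H(x_j)\|\le\min\{1,\|\nabla F\|\}.
$$
Let $j$ be the first block with a coordinate less than $n$. Then $\theta_{j-1}=1$, so $\chi'(u_j)=1$. Lemma A.1 gives $H(x_j)\ge-8n$. Thus $\omega\ge c_0/\sqrt n$ with $c_0=\varphi'(-8)$.

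*Part 3.* We have $\nabla^2F=\sum_j(X_j+Y_j+Z_j)$, where
$$
\begin{aligned}
X_j&=\chi'(u_j)\big[\varphi_j'\nabla^2H(x_j)+n^{-1}\varphi_j''\nabla H(x_j)\nabla H(x_j)^\top\big],\\
Y_j&=n\chi''(u_j)\nabla u_j\nabla u_j^\top,\\
Z_j&=2n\big(\chi'(u_j)-1\big)\nabla^2\theta_{j-1}.
\end{aligned}
$$
The matrices $X_j$ and $Y_j$ are positive semidefinite. Since $\|\nabla u_j\|=O(1/n)$,
$$
\|X_j\|\le15\omega,\qquad\|Y_j\|=O(1/n),\qquad\|Z_j\|=O(n^{-2}).
$$
Each matrix acts only on blocks $j-1$ and $j$, so summing over $j$ loses at most a factor of two. This proves the lower curvature bound. For $M=1$ we have $Z_1=0$, so $F$ is convex.

If some coordinate is less than $n$, then $1/n\le\omega/c_0$, so $\|\nabla^2F\|=O(\omega)$. Otherwise all gates equal $1$ and have zero Hessian, and every $\chi''(u_j)$ vanishes by (12). Then $Y_j=Z_j=0$, and again $\|\nabla^2F\|=O(\omega)$.

*Part 4.* Let the coordinate $(j,i)$ have level at least $k+2$. Then $x_{j,i}=0$, so $\partial_i\theta(x_j)=0$. It remains to check the first term of (13).

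If $i\ge2$, then also $x_{j,i-1}=0$, and Lemma A.1(3) gives $\partial_iH(x_j)=0$.

If $i=1$, then $j\ge2$ and $x_j=0$. Block $j-1$ has at most $n/2-1$ nonzero coordinates, so $\theta_{j-1}=0$. By (12), $\chi'(u_j)=0$. ∎

**Proof of Theorem 4.1.** Put $C_1=32C_0/c_0^2$ and
$$
a=\max\Big\{\min\{\rho,L_0+L_1\epsilon\},\ \frac{C_1\epsilon^2}{\Delta}\Big\},\qquad m(n)=\frac{L_0+L_1\epsilon\sqrt n}{n^2}.
$$
Then $\mu(\epsilon)/2\le a\le m(1)$. Let $n$ be the smallest power of two with $m(n)<a$. Then $n\ge2$ and $m(n)\ge m(n/2)/4\ge a/4$. Set
$$
M=\Big\lfloor\frac{a\Delta}{C_1\epsilon^2}\Big\rfloor\ge1,\qquad N=\frac{nM}2,\qquad T=\frac{2\epsilon\sqrt n}{c_0},\qquad\Lambda=\frac{n^2m(n)}{C_0}.
$$
Let $d=nM+N$. For a matrix $U\in\mathbb R^{d\times nM}$ with orthonormal columns, define
$$
f(x)=\frac{T^2}{\Lambda}F\Big(\frac\Lambda TU^\top x\Big).
$$

*The function is admissible.* We have $\|\nabla f\|=T\|\nabla F\|$ and $T\ge\epsilon\sqrt n$. Lemma A.2(3) therefore gives
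$$
\|\nabla^2f\|\le(L_0+L_1T)\min\{1,\|\nabla F\|\}\le L_0+L_1\|\nabla f\|.
$$
It also gives $\nabla^2f\succeq-m(n)I\succeq-aI$. If $a\le\rho$, this is the required weak convexity. Otherwise $a=C_1\epsilon^2/\Delta$, so $M=1$ and $f$ is convex. The initial gap satisfies
$$
f(0)-f^*\le\frac{2nMT^2}{\Lambda}=\frac{C_1M\epsilon^2}{4m(n)}\le\frac{C_1M\epsilon^2}{a}\le\Delta .
$$

*Choice of $U$.* For $t=1,\dots,N$, wait until the method announces its $t$-th query $y^t$. Then choose the columns of level $t$ to be orthonormal and orthogonal to $y^1,\dots,y^t$ and to all earlier columns. After query $N$, choose the remaining columns in the same way. The dimension $d$ leaves enough room for these choices.

The vector $U^\top y^t$ is supported on levels at most $t-1$. By Lemma A.2(4), the answer to query $t$ involves only columns of level at most $t$. So each answer can be given when it is requested, and it agrees with the final function.

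The last coordinate has level $(M+1)n/2>N$, so it is zero at each of these queries. Lemma A.2(2) gives $\|\nabla f(y^t)\|\ge Tc_0/\sqrt n=2\epsilon$ for all $t\le N$.

*Counting.* The inequality $m(n)<a$ implies both $n>\sqrt{L_0/a}$ and $n>(L_1\epsilon/a)^{2/3}$. Also $M\ge a\Delta/(2C_1\epsilon^2)$. Using $a\ge\mu(\epsilon)/2$, we conclude that
$$
N\ge\frac{\Delta}{8C_1\epsilon^2}\Big[L_0^{1/2}a^{1/2}+(L_1\epsilon)^{2/3}a^{1/3}\Big]\ge\frac{\mathcal C(\epsilon)}{12C_1}.\qquad∎
$$
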